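\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[algoruled,linesnumbered]{algorithm2e}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathsf E}
\newcommand{\Pfa}{\mathsf{P_{fa}}}
\newcommand{\Pd}{\mathsf{P_d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CN}{\mathcal N_{\mathbb C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Bit Cost of Decentralized Eigenvalue-Based Signal Detection in Large Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many bits a large sensor network must exchange to match the sensitivity of centralized eigenvalue-based detection. Each of $K$ sensors observes $N$ samples of one Gaussian signal, in Rayleigh fading and Gaussian noise of unknown power. The signal-to-noise ratio is a fixed multiple, larger than one, of the threshold at which the largest sample eigenvalue separates from the noise.

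For $N^6\le K\le e^{\sqrt N}$ sensors on a $d$-dimensional grid, $d\ge2$, that transmit in a data-independent order, the cost of reliable detection is $\Theta(KN(\log N)^{1/d})$ bits. The lower bound allows arbitrary local processing and any number of rounds. It is attained by pooling the samples of about $\log N$ neighbors and running a quantized power iteration among the pools.

The result follows from a second tight bound. If groups of $g\le N$ sensors share their samples for free and use a common broadcast channel, and $gN^5\ll K\le e^{\sqrt N}$, the cost is $\Theta(KN\min\{1,(\log N)/g\})$ bits.
\end{abstract}

\section{Motivation and Related Work}

The largest eigenvalue of a sample covariance matrix can reveal a signal that no single sensor is able to detect. To exploit this fact without a fusion center, Penna and Sta\'nczak \cite{ps} introduced the decentralized power method (DPM) and the decentralized Lanczos algorithm (DLA), which compute matrix-vector products by average consensus, in the spirit of \cite{scaglione}. Their aim was a scheme that scales to many sensors with few samples each, and they compared the two algorithms by the amount of information exchanged. This leaves a basic question open. How much communication does the detection task itself require, whichever algorithm is used?

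We answer this question when the number of sensors $K$ is at least a fixed power of the number of samples $N$. The signal-to-noise ratio (SNR) is $\theta/\sqrt{KN}$ with $\theta>1$ fixed, which is the range in which the centralized eigenvalue test is reliable. Throughout, $K\le e^{\sqrt N}$, and constants may depend on $\theta$.

\textit{(i)} Suppose that groups of $g\le N$ sensors pool their samples for free and broadcast to one another, and that $K\gg gN^5$. Then reliable detection costs $\Theta(KN\min\{1,(\log N)/g\})$ bits (Theorem~\ref{thm:group}). For $g=1$, the sensors must send a constant number of bits per sample on average, however large the constant $\theta$ is. For larger groups, the factor $\log N$ that the power method pays for its random start is unavoidable for every protocol.

\textit{(ii)} On a $d$-dimensional grid with $d\ge2$ and $K\ge N^6$, with unknown noise power and a data-independent order of transmissions, the cost is $\Theta(KN(\log N)^{1/d})$ bits (Theorem~\ref{thm:grid}). In the plane this is $KN\sqrt{\log N}$. It is less than the cost of a fusion center, and less than that of $\log N$ iterations of the DPM or the DLA.

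Later work on decentralized eigenvalue computation has analyzed and improved particular iterations \cite{suleiman,hp,garber,aguie}. Simchowitz, El Alaoui, and Recht \cite{ser} proved that the logarithmic factor is necessary for finding a leading eigenvector from matrix-vector products. Their bound does not cover sensors that send other functions of their data. For general protocols, lower bounds are known for low-rank approximation \cite{bwz}, for correlation and covariance estimation \cite{hadar,rahmani}, for sparse signals \cite{braverman,dagan,garg}, and for estimating a planted direction \cite{dudeja}. Distributed tests have been studied for one round of messages \cite{szabo} and for sensors that speak once each \cite{acharya}.

A standard way to prove such bounds is to show that the messages carry little information about the planted direction. This is not enough here. With $\delta KN$ bits, a fraction of order $\delta$ of the sensors can publish their samples, and this reveals order $\delta N$ nats about the signal. Yet we must show that the likelihood ratio remains bounded. Moreover, the full data do detect the signal, and each sensor may reuse its samples in any number of rounds.

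Our argument isolates the directions in which the messages have measured the covariance matrix accurately. A protocol with few bits has only a small multiple of $\log N$ of them. Given the components of the signal in these directions, its posterior is dominated by a strongly log-concave law. As a consequence, each new direction multiplies the signal energy found so far by at most a constant, just as a power iteration does.

Some ingredients come from elsewhere. The variational bound on an operator norm is the technique of \cite{zhiv}. The control of a likelihood ratio through two posterior samples is related to \cite{ekj}. Network lower bounds from cuts appear in \cite{crr}, and the balance between moving data and moving iterates is the rent-or-buy tradeoff of network design \cite{gkr}.

Section~\ref{sec:ps} states the problem and Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:app} applies both to multi-hop networks. Section~\ref{sec:con} concludes.

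\section{Problem Statement}
\label{sec:ps}

Sensor $k$ holds $y_k\in\mathbb C^N$, the $k$-th row of the sample matrix $Y$. The hypotheses are
\begin{equation}
\mc H_0:\ y_k=\sigma n_k,\qquad
\mc H_1:\ y_k=\sigma\big(\sqrt\rho\,h_kx+n_k\big),\qquad
\rho=\frac{\theta}{\sqrt{KN}},
\end{equation}
where the signal $x\sim\CN(0,I_N)$, the channels $h_k\sim\CN(0,1)$, and the noises $n_k\sim\CN(0,I_N)$ are independent. The sample covariance matrix $R=YY^H/N$ has the same nonzero eigenvalues as $N^{-1}\sum_k y_ky_k^H$. Limits are taken as $N\to\infty$ with $\theta$ fixed, and we always assume $K\le e^{\sqrt N}$.

The noise is \emph{known} if $\sigma=1$. A detector is \emph{blind} if it knows only that $\sigma^2\in[1/2,2]$. Its false-alarm and detection probabilities, $\Pfa$ and $\Pd$, are then the worst values over $\sigma$. A detector is \emph{reliable} if $\Pfa\to0$ and $\Pd\to1$.

We use two communication models. Both allow shared randomness and unlimited local computation.

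In a \emph{group protocol}, the sensors are partitioned into groups, and each group sees all of its samples. Bits are written on a common board one at a time. The board determines which group writes next and when the protocol ends. Each bit is an arbitrary function of the board and of the writer's samples, and the last bit is the decision. The cost is the largest possible number of bits.

In a \emph{network protocol}, the sensors are the nodes of a graph and transmit in an order that does not depend on the data. In each slot, the scheduled sensor sends a word of a prefix-free code fixed for that slot, and its neighbors hear it. The word may depend on the sender's samples and on all it has heard. A designated sensor makes the decision. The cost is at most $b$ if, under both hypotheses and uniformly in $\sigma$, at most $b$ bits are sent with probability $1-o(1)$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For Hermitian matrices, $\ip AD=\tr(AD)$. The letter $C$ denotes constants that may change from line to line.

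\section{Preliminaries}
\label{sec:pre}

\subsection{Dithered Quantization}

To send $z\in\mathbb C^N$ \emph{with step $q$}, the sender adds a shared uniform dither and rounds to the lattice of spacing $q$. The receiver subtracts the dither and obtains $z+e$. The real and imaginary parts of $e$ are independent, uniform on $[-q/2,q/2]$, and independent of $z$ and of the past \cite{zf}. With an Elias code for the integers, the message has at most
\begin{equation}
\label{eq:len}
CN\log\big(2+|z|/(q\sqrt N)\big)
\end{equation}
bits.

\subsection{Log-Concave Laws}

Call a law $\pi$ \emph{$\alpha$-log-concave} if it has density $e^{-U}$ on a convex set and $U-\alpha|\cdot|^2$ is convex. Under such a law, every real linear functional of unit norm has variance at most $1/(2\alpha)$. For any other law $\pi'$, the Talagrand and logarithmic Sobolev inequalities \cite{bgl} give
\begin{equation}
\label{eq:lsi}
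W_2^2(\pi',\pi)\le\frac{\KL(\pi'\|\pi)}{\alpha}
\le\frac1{4\alpha^2}\,\E_{\pi'}\Big|\nabla\log\frac{d\pi'}{d\pi}\Big|^2,
\end{equation}
where $W_2$ is the quadratic Wasserstein distance. We also use the Gibbs inequality
\begin{equation}
\label{eq:gibbs}
\E_{\pi'}f\le\KL(\pi'\|\pi)+\log\E_\pi e^f,
\end{equation}
valid for any law $\pi$, with equality when $d\pi'\propto e^fd\pi$.

\subsection{Extreme Eigenvalues}

Let $(z_k,z_k')$, $k\le n$, be independent pairs of centered vectors in $\mathbb C^N$ with subgaussian norms at most $a$ and $a'$. Bernstein's inequality and a net argument \cite{vershynin} show that, with probability at least $1-e^{-N}$,
\begin{equation}
\label{eq:conc}
\Big\|\sum_{k\le n}\big(z_kz_k'^H-\E z_kz_k'^H\big)\Big\|\le Caa'\big(\sqrt{nN}+N\big).
\end{equation}
The next statement is a standard form of the transition of \cite{bbp}.

\begin{proposition}
\label{prop:bbp}
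Let $\theta>1$, $K/N\to\infty$, and $W_0=(\sigma^{-2}\sum_ky_ky_k^H-KI)/\sqrt{KN}$. With probability $1-o(1)$, we have $\|W_0\|\le2+o(1)$ under $\mc H_0$ and $\lambda_{\max}(W_0)\ge\theta+1/\theta-o(1)$ under $\mc H_1$.
\end{proposition}
\begin{IEEEproof}
Bidiagonalize the data starting from the direction of $x$ \cite{de,bv}. The eigenvalues of $\sigma^{-2}\sum_k y_ky_k^H$ have the law of those of $ZZ^T$, where $Z$ is lower bidiagonal. Its diagonal is $\xi_K,\ldots,\xi_{K-N+1}$ and its subdiagonal is $\xi_{N-1},\ldots,\xi_1$, with independent entries and $\xi_j^2\sim\mathrm{Gamma}(j,1)$. Under $\mc H_1$, the first entry is multiplied by $(1+\rho|x|^2)^{1/2}$.

The resulting tridiagonal form of $W_0$ has off-diagonal entries $\sqrt{1-j/N}+o(1)$ and diagonal entries $o(1)$, uniformly in $j$. The only exception is the first diagonal entry under $\mc H_1$, which is $\theta+o(1)$. Gershgorin's theorem gives the first claim. The Rayleigh quotient of the vector $(\theta^{-j})_j$ gives the second.
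\end{IEEEproof}

\section{Proposed Algorithm}
\label{sec:alg}

Organize the sensors into nested partitions. At level $\ell=0,1,\ldots$, every cell has $n_\ell$ sensors and a designated head. The last level is a single cell, whose head is called the root. Samples travel only to the heads of level $0$. After that, only $N$-vectors are exchanged, as described in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Pooled power detector}
\label{alg}
Each sensor sends $y_k$ with step $q$ to its level-$0$ head, which obtains $\hat y_k$\;
The heads sum the numbers $|\hat y_k|^2$, rounded to multiples of $1/K$. The root divides by $KN$ and sends the result $\hat\sigma^2$ down the hierarchy\;
The root draws $v_0\sim\CN(0,I)$\;
\For{$j=0$ \KwTo $M-1$}{
The root sends $v_j$ with step $1$ to the level-$0$ heads, which all obtain the same $\hat v_j$\;
The head of each level-$0$ cell $\mc C$ computes $\sum_{k\in\mc C}(\hat y_k\hat y_k^H-\hat\sigma^2I)\hat v_j$\;
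These vectors are added up the hierarchy. A level-$\ell$ head sends its sum to its parent with step $2^{-\ell}\sqrt{n_\ell N}$\;
The root divides the total by $a\hat\sigma^2\sqrt{KN}$ to obtain $v_{j+1}$\;
If $|v_{j+1}|>C_0\sqrt N$, the root records an alarm and resets $v_{j+1}=0$\;
}
Decide $\mc H_1$ if and only if an alarm was recorded\;
\end{algorithm}

The iterates are never normalized. The rounding errors therefore enter additively, and a constant number of bits per coordinate is enough.

\begin{proposition}
\label{prop:alg}
Let $\theta>1$ and $K/N\to\infty$. There are constants $q,a,C_0$ and a choice $M=O(\log N)$ for which Algorithm~\ref{alg} is a reliable blind detector. With probability $1-o(1)$, each message in lines 1 and 5 has $O(N)$ bits, and each message in line 2 has $O(\log K)$ bits. Moreover, in every iteration the level-$\ell$ messages of line 7 have average length $O((\ell+1)N)$.
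\end{proposition}
\begin{IEEEproof}
All estimates below hold simultaneously with probability $1-o(1)$. Put $S_{\mc C}=\sum_{k\in\mc C}\hat y_k\hat y_k^H$, let $S$ be the sum over all sensors, and let $W=(S-K\hat\sigma^2I)/(\hat\sigma^2\sqrt{KN})$. We have $\hat\sigma^2=\sigma^2+q^2/6+o(\sqrt{N/K})$. By \eqref{eq:conc}, $\|W_0\|\le C$ and $\|W-W_0\|\le Cq+o(1)$. By Proposition~\ref{prop:bbp}, we can choose $q$, $a$, and $c>0$ so that $\|W\|\le a-c$ under $\mc H_0$ and $\lambda_{\max}(W)\ge a+c$ under $\mc H_1$.

Until the first alarm,
\[
v_{j+1}=a^{-1}Wv_j+\zeta_j,
\]
where $\zeta_j$ is a linear combination of rounding errors and is independent of $v_0$. The errors of line 7 have total variance $O(\sum_\ell 4^{-\ell}KN)=O(KN)$ per coordinate. Hence $|\zeta_j|\le C\sqrt N$ for all $j$. Under $\mc H_0$ the recursion is a contraction, so no alarm occurs if $C_0$ is large.

Under $\mc H_1$, continue the recursion without resets, and let $u$ be a unit top eigenvector of $W$. Then $u^Hv_M=(\lambda_{\max}(W)/a)^M(u^Hv_0+\zeta)$, with $\zeta$ independent of $v_0$. Since $u^Hv_0$ is standard Gaussian, $|u^Hv_0+\zeta|\ge1/\log N$. An alarm thus occurs within $O(\log N)$ iterations.

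Only the lengths in line 7 need an argument. Consider the cells of size $n=n_\ell$, and put $W_{\mc C}=S_{\mc C}-n\hat\sigma^2I$. We claim that
\begin{equation}
\label{eq:cells}
\sum_{\mc C}|W_{\mc C}v|^2\le CKN|v|^2\quad\text{for all }v.
\end{equation}
If $n\ge N$, then $\|W_{\mc C}\|\le C\sqrt{nN}$ by \eqref{eq:conc}, and the claim follows. If $n<N$, then $\|S_{\mc C}\|\le CN$, so
\[
|W_{\mc C}v|^2\le CN\,v^HS_{\mc C}v+Cn^2|v|^2.
\]
Summing over the cells and using $\|S\|\le CK$ proves \eqref{eq:cells} again.

The rounding error accumulated within a cell has squared norm $O(nN^2)$, and $|\hat v_j|^2=O(N)$. So the vectors sent at level $\ell$ have average squared norm $O(nN^2)$. The bound on their average length follows from \eqref{eq:len} and Jensen's inequality.
\end{IEEEproof}

\section{Complexity Analysis}
\label{sec:lb}

\begin{theorem}
\label{thm:group}
Fix $\theta>0$ and $\eta\in(0,1)$. There is $\delta>0$ with the following property. Let $1\le g\le N$, $K\le e^{\sqrt N}$, and $K/(gN^5)\to\infty$. Consider any group protocol with groups of size at most $g$ and cost
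\begin{equation}
\label{eq:budget}
b\le\delta KN\min\{1,(\log N)/g\}.
\end{equation}
If it is blind, then $\Pd-\Pfa\le\eta+o(1)$. If the noise is known, then $\Pd\le e^{10\theta^2}\sqrt{\Pfa}+o(1)$. In neither case is it reliable.

Conversely, if $\theta>1$ and all groups have size $g$, there is a reliable blind group protocol of cost $O(KN\min\{1,(\log N)/g\})$.
\end{theorem}

The proof takes the rest of this section. Until its last paragraph, we fix the shared randomness. All estimates are uniform over deterministic protocols, so the conclusions can be averaged afterwards, by Jensen's inequality in the case of known noise.

\subsection{Likelihood of a Transcript}

Take $\sigma=1$ under $\mc H_0$. Under $\mc H_1$, take $\sigma^2=1/(1+\chi\rho)$, where $\chi=1$ in the blind case and $\chi=0$ for known noise. Given $x$, the $y_k$ are then independent with covariance $I+\varrho X$, where
\[
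X=xx^H-\chi I,\qquad \varrho=\rho/(1+\chi\rho)\le\rho.
\]
Let $\mu$ be the law of $x$ conditioned on $|x|^2\le2N$, so that $\|X\|_F\le3N$.

For a group $G$, let $Y_G$ be the matrix with columns $y_k$, $k\in G$. Let $\gamma_G$ be its null law conditioned on the convex event $\|Y_G\|^2\le9N$, which fails with probability $e^{-\Omega(N)}$. Put $A_G=Y_GY_G^H-\E_{\gamma_G}Y_GY_G^H$. Then
\begin{equation}
\label{eq:m}
\varrho\|A_G\|_F\le18\rho N\sqrt{|G|}\le m:=18\theta\sqrt{gN/K},\qquad mN^2\to0.
\end{equation}

\begin{proposition}
\label{prop:lin}
Up to $o(1)$ in total variation, the two hypotheses can be replaced by the following laws. Under $\mathsf P_0$, the $Y_G$ are independent with laws $\gamma_G$. Under $\mathsf P_1$, we draw $x\sim\mu$, and the $Y_G$ are then independent with densities $1+\varrho\ip{A_G}X$ with respect to $\gamma_G$.
\end{proposition}
\begin{IEEEproof}
Fix $x$, and let $L_G$ be the Gaussian likelihood ratio of $Y_G$. Under the Gaussian null law, $\E L_G^2=\det(I-\varrho^2X^2)^{-|G|}$. The orthogonal projection of $L_G$ on polynomials of degree at most two is $1+\varrho\ip{Y_GY_G^H-|G|I}X$. The squared norm of the remainder is
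\[
\det(I-\varrho^2X^2)^{-|G|}-1-|G|\varrho^2\|X\|_F^2=O(|G|^2\rho^4N^4).
\]
The linear density is at least $1/2$ on the support of $\gamma_G$. Hence the squared Hellinger distance for group $G$ obeys the same bound, up to a term $e^{-\Omega(N)}$ from the conditioning. The sum over groups is $O(gN^2/K)+Ke^{-\Omega(N)}=o(1)$.
\end{IEEEproof}

We work with $\mathsf P_0$ and $\mathsf P_1$ from now on. Let $\Pi_t$ be the board after $t$ bits, and let $\Pi$ be the final board. The data that produce a given board form a product set over the groups. So the $Y_G$ remain independent under $\mathsf P_0$ given $\Pi_t$. Define
\[
B_{G,t}=\varrho\,\E_0[A_G\mid\Pi_t],\qquad B_t=\sum_GB_{G,t},\qquad T_t=\sum_GB_{G,t}^2,
\]
and, for Hermitian $D$ and $D'$,
\[
\Gamma_t(D,D')=\sum_G\ip{B_{G,t}}D\ip{B_{G,t}}{D'},\qquad
F_t(D)=\prod_G\big(1+\ip{B_{G,t}}D\big).
\]
We abbreviate $\Gamma_t(D,D)$ to $\Gamma_t(D)$. The number $v^HT_tv$ measures how much the board says about the product of the covariance matrix with $v$.

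For fixed $D$ with $\|D\|_F=O(N)$, the process $F_t(D)$ is a positive $\mathsf P_0$-martingale of mean one. The likelihood ratio of $\Pi_t$ given $x$ is $F_t(X)$. Set $s=4\theta^2$. Whenever
\begin{equation}
\label{eq:op}
\Gamma_t(D)\le\frac sN\|D\|_F^2\quad\text{for all }D,
\end{equation}
a Taylor expansion gives, uniformly for $\|D\|_F\le6N$,
\begin{equation}
\label{eq:taylor}
\log F_t(D)=\ip{B_t}D-\tfrac12\Gamma_t(D)+o(1).
\end{equation}
Indeed, the error is at most $m\|D\|_F\Gamma_t(D)=O(mN^2)$.

Condition \eqref{eq:op} also implies $\|T_t\|\le s$. To see this, let $v$ be a unit vector and $e_n$ a coordinate vector. Splitting $ve_n^H$ into its Hermitian and skew-Hermitian parts gives $\sum_G|e_n^HB_{G,t}v|^2\le s/N$, and we sum over $n$.

\subsection{Few Directions Are Measured Accurately}

\begin{proposition}
\label{prop:null}
Fix $\alpha,c\in(0,1)$, and let $p=\lfloor c\log N\rfloor$. Assume \eqref{eq:budget} with $\delta$ small enough in terms of $\theta$, $\alpha$, and $c$. With $\mathsf P_0$-probability $1-o(1)$, the following hold for all $t$:
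\begin{itemize}
\item[(a)] $\Gamma_t(D)\le3\theta^2\|D\|_F^2/N$ for all $D$;
\item[(b)] $\tr T_t\le\alpha N$;
\item[(c)] $|v^HB_tv|\le3\sqrt\alpha+2v^HT_tv/\sqrt\alpha$ for all unit vectors $v$.
\end{itemize}
Moreover,
\begin{itemize}
\item[(d)] there are no orthonormal $v_1,\ldots,v_p$ and times $t_1,\ldots,t_p$ with $v_i^HT_{t_i}v_i>\alpha$ for all $i$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
\emph{Part (a).} By Jensen's inequality, $\Gamma_t$ is bounded by the conditional expectation of the quadratic form $D\mapsto\varrho^2\sum_G\ip{A_G}D^2$. The mean of this form is at most $2\rho^2K\|D\|_F^2=2\theta^2\|D\|_F^2/N$. Its deviation from the mean has expected squared Hilbert--Schmidt norm at most
\[
\sum_G\varrho^4\E_0\|A_G\|_F^4=O(gN^2/K)=o(N^{-2}).
\]
Doob's maximal inequality gives (a).

\emph{Part (b).} Let $\pi_G$ be the null law of $Y_G$ given $\Pi_t$, and let $J_G=\KL(\pi_G\|\gamma_G)$. Then $\sum_GJ_G$ is minus the logarithm of the probability of the observed board. There are at most $2^b$ final boards. So, with probability at least $1-e^{-N}$,
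\begin{equation}
\label{eq:J}
\sum_GJ_G\le b+N\quad\text{at all times}.
\end{equation}
The law $\gamma_G$ is $1$-log-concave. By \eqref{eq:lsi}, there is a coupling of $Y\sim\pi_G$ and $Y'\sim\gamma_G$ for which $Z=Y-Y'$ satisfies $\E\|Z\|_F^2\le J_G$. In this coupling,
\begin{equation}
\label{eq:couple}
B_{G,t}=\varrho\,\E[ZY^H]+\varrho\,\E[Y'Z^H].
\end{equation}
Since $\|Y\|,\|Y'\|\le3\sqrt N$, we get $\|B_{G,t}\|_F^2\le36\rho^2NJ_G$. Hence $\tr T_t\le\varepsilon N$, where $\varepsilon=37\theta^2\delta$. We take $\delta$ so small that $(s+1)\sqrt\varepsilon\le\alpha$, which gives (b).

\emph{Part (c).} Put $\kappa=\alpha^{-1/2}$. Let $D(z)=\kappa(zz^H-I)$ if $|z|^2\le5N$, and $D(z)=0$ otherwise. For $z\sim\CN(0,I)$, both $\E_zF_t(D(z))$ and $\E_zF_t(-D(z))$ are positive martingales of mean one. With probability at least $1-2/N$, they never exceed $N$.

Apply \eqref{eq:gibbs} with $\pi'=\CN(av,I)$ and $a^2=N\sqrt\varepsilon$. The divergence equals $a^2$. Under $\pi'$ we have $\E(zz^H-I)=a^2vv^H$ and
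\[
\E\,\Gamma_t(zz^H-I)=a^4\Gamma_t(vv^H)+2a^2v^HT_tv+\tr T_t.
\]
The truncation in $D$ has probability $e^{-\Omega(N)}$. It changes the mean of $\ip{B_t}{D(z)}$ by $o(1)$, and it can only decrease $\Gamma_t$. Using $\log(1+u)\ge u-u^2$ for small $u$, we obtain
\[
\kappa a^2|v^HB_tv|\le a^2+\log N+1+\kappa^2\big(sa^4/N+2a^2v^HT_tv+\varepsilon N\big).
\]
Dividing by $\kappa a^2$ gives (c).

\emph{Part (d).} We first show that $T_t$ is nearly increasing. If group $G$ writes bit $t$, put $\Delta_t=B_{G,t}-B_{G,t-1}$. Then
\[
T_t-T_{t-1}=\Delta_t^2+\big(B_{G,t-1}\Delta_t+\Delta_tB_{G,t-1}\big).
\]
The terms in parentheses are martingale differences. Their total expected squared Frobenius norm is at most $4m^2\sum_G\varrho^2\E_0\|A_G\|_F^2=O(m^2N)=o(1)$. By Doob's inequality, the final matrix $T$ satisfies $T\succeq T_t-o(1)I$ for all $t$. It therefore suffices to prove that
\begin{equation}
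\label{eq:kyfan}
\tr(U^HTU)\le\alpha p/2\quad\text{for all }U\in\mathbb C^{N\times p}\text{ with }U^HU=I.
\end{equation}

Let $\tau=C\sqrt{g+p}$ with a large absolute constant, and let
\[
\Psi_U^2=\sum_G\big(\|U^HY_G\|-\tau\big)_+^2.
\]
For Gaussian data and fixed $U$, we have $\E\Psi_U^2\le CKe^{-p}$, and $\Psi_U$ is a $1$-Lipschitz function of the data. Take a net of radius $1/N$ in operator norm, with at most $e^{CpN\log N}$ points $U$. Gaussian concentration bounds the expected maximum of $\Psi_U^2$ over the net by $C(Ke^{-p}+pN\log N)$. Passing to $\mathsf P_0$ at most doubles this bound. Under $\mathsf P_0$, moving $U$ to the net changes $\Psi_U$ by at most $3\sqrt{K/N}$. Hence $\E_0\sup_U\Psi_U^2=o(K)$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}
\label{eq:psi}
\E_0\big[\sup_U\Psi_U^2\mid\Pi\big]=o(K).
\end{equation}

Now multiply \eqref{eq:couple}, at the final time, by $U$ on the right. For the first term, split according to whether $\|U^HY\|\le2\tau$, and use $\|Z\|\le6\sqrt N$ when this fails. We obtain
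\[
\|\E[ZY^HU]\|_F^2\le8\tau^2J_G+CNp\,\E\big(\|U^HY\|-\tau\big)_+^2.
\]
For the second term, the entries of $Y'$ are orthogonal in $L^2$, because $\gamma_G$ is invariant under phase changes of rows and columns. Their second moments are at most $2$. The Cauchy--Schwarz inequality over the columns, followed by Bessel's inequality over the rows, gives
\[
\|\E[Y'Z^HU]\|_F^2\le2g\,\E\|U^HZ\|_F^2\le2gJ_G.
\]
Sum over the groups and use \eqref{eq:J}, \eqref{eq:psi}, and \eqref{eq:budget}. For all $U$ at once,
\[
\tr(U^HTU)\le C\rho^2\big[(g+p)(b+N)+Np\cdot o(K)\big]
\le C\theta^2\delta(\log N+p)+o(p).
\]
This proves \eqref{eq:kyfan} when $\delta$ is small enough.
\end{IEEEproof}

\subsection{Posterior of the Signal}

The next result concerns a single board, so we omit the time index. It shows that any excess of the posterior second moment over the prior one is controlled by the accurately measured directions.

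\begin{proposition}
\label{prop:post}
For every $\omega\in(0,1)$ there is $\beta=\beta(s,\omega)\in(0,1)$ such that, for every $L\ge1$, there is a constant $C_1$ with the following property for all large $N$. Let $P$ be an orthogonal projector and $Q=I-P$. Suppose that a board satisfies \eqref{eq:op} and
\[
\tr T\le\beta N,\qquad \|QBQ\|\le\beta,\qquad \|B\|\le L.
\]
Then the second moment $\Sigma$ of $x$ under $\mathsf P_1$, given this board, satisfies
\begin{equation}
\label{eq:post}
\Sigma\preceq(1+\omega)I+\Xi,\qquad \Xi\succeq0,\qquad \tr\Xi\le C_1\tr(P\Sigma).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Choose $r\in(0,1/4)$ with $(1-r)^{-1}(1-2r)^{-1}<1+\omega$, and put
\[
\beta=\min\{r,\ r^3/(26s)\},\qquad \zeta=\min\{\beta^2/L^2,\ \beta/(25s)\}.
\]
Write $x=\xi+z$ with $\xi=Px$ and $z=Qx$. We condition on $\xi$, and first suppose that $|\xi|^2\le\zeta N$.

The conditional prior $\mu_\xi$ of $z$ is Gaussian, restricted to a ball of probability $1-o(1)$. By \eqref{eq:taylor}, the conditional posterior is, up to a factor $1+o(1)$, the law proportional to
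\begin{equation}
\label{eq:cond}
\exp\big(x^HBx-\tfrac12\Gamma(X)\big)\,\mu_\xi(dz).
\end{equation}
The quartic term need not be convex, so we first truncate its growth.

Define the linear map $\mc G(D)=(\ip{B_G}D)_G$. Then $|\mc G(D)|^2=\Gamma(D)$ and $\|\mc G\|^2\le s/N$. With $R_0=r\sqrt{N/s}$, let
\[
h(u)=\max_{|w|\le R_0}\big(w^Tu-|w|^2/2\big).
\]
This function equals $|u|^2/2$ for $|u|\le R_0$. Elsewhere it lies between $R_0^2/2$ and $|u|^2/2$. Its gradient is $1$-Lipschitz and has norm at most $R_0$. Let $\pi_\xi$ be the law \eqref{eq:cond} with $\frac12\Gamma(X)$ replaced by $h(\mc G(X))$. We establish three properties of $\pi_\xi$.

\emph{Covariance.} For $|w|\le R_0$, the adjoint map satisfies $\|\mc G^*w\|\le r$. So $h(\mc G(X))+r|x|^2$ is a maximum of convex quadratic functions of $x$, and is convex. Since $\|QBQ\|\le r$, the law $\pi_\xi$ is $(1-2r)$-log-concave. Its covariance matrix is therefore at most $(1-2r)^{-1}I$.

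\emph{Mean.} The real gradient of $x^HBx-h(\mc G(X))$ is $2Bx-2\mc G^*(\nabla h)x$. On the ball $|x|^2\le2N$, it is Lipschitz with constant $2L+2r+8s$. The laws $\pi_\xi$ and $\pi_{-\xi}$ have the same support, so \eqref{eq:lsi} gives $W_2(\pi_\xi,\pi_{-\xi})\le C|\xi|$, with $C$ depending on $s$ and $L$. As $X$ is even in $x$, the law $\pi_{-\xi}$ is the reflection of $\pi_\xi$. Hence $|\E_{\pi_\xi}z|\le C|\xi|$.

\emph{Domination.} On the support of $\mu_\xi$,
\[
|x^HBx-\xi^HB\xi|\le2\beta N+2L\sqrt{2\zeta}\,N\le5\beta N.
\]
Also $\|X-(zz^H-Q)\|_F\le5\sqrt\zeta N$, and $\E_{\mu_\xi}\Gamma(zz^H-Q)\le2\tr T$. It follows that
\[
\E_{\mu_\xi}\Gamma(X)\le4\beta N+50s\zeta N\le6\beta N.
\]
By \eqref{eq:gibbs}, $\pi_\xi$ minimizes $\KL(\cdot\|\mu_\xi)+\E[h(\mc G(X))-x^HBx]$. Comparing it with $\mu_\xi$ gives
\[
\E_{\pi_\xi}h(\mc G(X))\le3\beta N+10\beta N=13\beta N.
\]
By Markov's inequality, $\pi_\xi(\Gamma(X)>R_0^2)\le26\beta s/r^2\le r$. The unnormalized density of \eqref{eq:cond} is at most that of $\pi_\xi$, with equality when $\Gamma(X)\le R_0^2$. So the conditional posterior is at most $(1+o(1))(1-r)^{-1}\pi_\xi$.

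Together, the three properties bound the conditional second moment of $x$ by $(1+\omega)I+\Xi_\xi$, with $\Xi_\xi\succeq0$ and $\tr\Xi_\xi\le C|\xi|^2$. If $|\xi|^2>\zeta N$, let $\Xi_\xi$ be the whole conditional second moment, whose trace is at most $2N\le2|\xi|^2/\zeta$. Averaging over the posterior of $\xi$ proves \eqref{eq:post}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:group}}

Choose $\omega\in(0,1)$ with $e^{3s\omega}-1\le\eta^2$. Take $\beta$ from Proposition~\ref{prop:post}, and put $\alpha=(\beta/6)^2$ and $L=1+4\sqrt\alpha+2s/\sqrt\alpha$. Let $C_1$ be the corresponding constant. Finally, take $\delta$ from Proposition~\ref{prop:null} with $c=1/(4\log(C_1+3))$.

\emph{1) A stopped protocol.} Along with the board, we maintain an initially empty list of orthonormal vectors. Let $P$ be the projector on their span and $Q=I-P$. Before each bit, and before the decision is returned, we do the following. If one of (a)--(c) fails, we stop. Otherwise, while $\|QT_tQ\|>\alpha$, we append a unit vector $v$ in the range of $Q$ with $v^HT_tv>\alpha$. If the list would reach length $p$, we stop instead. After a stop, the decision is $\mc H_1$.

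These rules depend only on the board. By Proposition~\ref{prop:null}, they increase $\Pfa$ by $o(1)$, and they do not decrease $\Pd$. It is thus enough to study the stopped protocol.

One bit changes $B_t$ by at most $2m$. It changes $T_t$ and the form $\Gamma_t$ by at most $m^2=o(1/N)$ in operator norm, and $\tr T_t$ by at most $m^2$. So at every time up to and including the last, (a)--(c) hold up to a factor $1+o(1)$, and every list in force at that time satisfies $\|QT_tQ\|\le\alpha+o(1)$. By (c), $\|QB_tQ\|\le6\sqrt\alpha=\beta$ and $\|B_t\|\le L$. Hence Proposition~\ref{prop:post} applies along every path, under either hypothesis.

\emph{2) Growth of the signal energy.} Let $P_j$ be the projector on the first $j$ listed vectors, or on all of them if fewer are ever listed. Put $E_j=\E_1|P_jx|^2$, so that $E_0=0$. The vector $v_{j+1}$, if it exists, is determined by the board at the time it is listed. At that time, \eqref{eq:post} holds with $P=P_j$ and gives
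\[
v_{j+1}^H\Sigma v_{j+1}\le2+C_1\tr(P_j\Sigma).
\]
Taking expectations yields $E_{j+1}\le E_j+2+C_1E_j$. Therefore
\begin{equation}
\label{eq:growth}
E_p\le(C_1+3)^p\le N^{1/4}.
\end{equation}

\emph{3) The final posterior.} Let $P$ and $\Sigma$ now refer to the final board. Consider the event
\[
\mc A=\big\{\tr(P\Sigma)\le N^{1/3},\ \ \tr\Sigma\ge N-N^{2/3}\big\}.
\]
By \eqref{eq:growth} and the bound $\E_\mu\big||x|^2-N\big|=O(\sqrt N)$, Markov's inequality gives $\mathsf P_1(\mc A)\to1$.

Let $\Sigma'$ be $\Sigma$ with its eigenvalues capped at $1+\omega$. On $\mc A$, \eqref{eq:post} shows that $\tr(\Sigma-\Sigma')\le C_1N^{1/3}$. Every eigenvalue $u$ of $\Sigma'$ satisfies $(u-1)^2\le|u-1|\le2\omega+1-u$. Summing gives $\|\Sigma'-I\|_F^2\le2\omega N+o(N)$. Consequently, on $\mc A$,
\[
\|\Sigma-I\|_F^2\le3\omega N,\qquad \|\Sigma\|_F^2\le5N.
\]
The posterior mean of $X$ is $\bar X=\Sigma-\chi I$. By \eqref{eq:op}, on $\mc A$ we have $\Gamma(\bar X)\le\Lambda$, where $\Lambda=3s\omega$ in the blind case and $\Lambda=5s$ for known noise.

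\emph{4) Second moment.} For independent $x,x'\sim\mu$, define
\[
Z_1=\E_xF(X),\qquad Z_2=\E_{x,x'}F(X+X').
\]
Here $Z_1$ is the likelihood ratio of the final board, and $\E_0Z_2=1$ by the martingale property. By \eqref{eq:taylor},
\[
F(X+X')=F(X)F(X')\exp\big(-\Gamma(X,X')+o(1)\big).
\]
So $Z_2/Z_1^2$ is the average of this exponential over two independent posterior samples. Since $\Gamma$ is bilinear, Jensen's inequality gives
\[
Z_2\ge Z_1^2\exp\big(-\Gamma(\bar X)-o(1)\big).
\]
It follows that
\[
\E_0[Z_1^2\mathbf 1_{\mc A}]\le e^{\Lambda}+o(1),\qquad
\E_0[Z_1\mathbf 1_{\mc A}]=\mathsf P_1(\mc A)=1-o(1).
\]

For known noise, the Cauchy--Schwarz inequality gives $\Pd\le e^{\Lambda/2}\sqrt{\Pfa}+o(1)$, and $\Lambda/2=10\theta^2$. In the blind case,
\[
\E_0(Z_1\mathbf 1_{\mc A}-1)^2\le e^\Lambda-1+o(1)\le\eta^2+o(1),
\]
so $\Pd-\Pfa\le\eta+o(1)$. This proves the lower bound.

\emph{5) Achievability.} If $g\le\log N$, all quantized samples are written on the board and Algorithm~\ref{alg} is run without further communication. This costs $O(KN)$ bits. If $g>\log N$, we run it with the groups as level-$0$ cells and with the root as their common parent. Line 1 is then free, and Proposition~\ref{prop:alg} bounds the remaining cost by $O((K/g)N\log N)$. Aborting when the budget is exceeded changes the error probabilities by $o(1)$. \hfill\IEEEQED

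\section{Application to Multi-Hop Spectrum Sensing}
\label{sec:app}

Theorem~\ref{thm:group} with $g=1$ already shows that, for $K\gg N^5$, every topology needs $\Omega(KN)$ bits. In a multi-hop network, pooling has a price, and the theorem can be applied to the bits that leave the pools.

\begin{theorem}
\label{thm:grid}
Fix $d\ge2$ and $\theta>1$. Place the sensors on a cubic $d$-dimensional grid whose side is a power of two, with $N^6\le K\le e^{\sqrt N}$. Then there is a reliable blind network protocol of cost $O(KN(\log N)^{1/d})$.

Conversely, for every $\eta\in(0,1)$ there is $c>0$ such that every blind network protocol of cost at most $cKN(\log N)^{1/d}$ satisfies $\Pd-\Pfa\le\eta+o(1)$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, let $w$ be a power of two with $w^d\asymp\log N$. Run Algorithm~\ref{alg} with cubes of side $2^\ell w$ as level-$\ell$ cells, relaying messages along shortest paths. In line 1, each sensor's message travels $O(w)$ hops, for a total of $O(KNw)$ bits. Line 2 costs $O(K\log K)=o(KN)$ bits. By Proposition~\ref{prop:alg}, one iteration costs at most a constant times
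\[
\sum_{\ell\ge0}\frac{K}{(2^\ell w)^d}\cdot2^\ell w\cdot(\ell+1)N=O(KNw^{1-d}),
\]
since $d\ge2$. The $O(\log N)$ iterations therefore cost $O(KNw)$ bits as well.

For the lower bound, let $w=\lfloor(\log N)^{1/d}\rfloor$. Partition the grid into cubes of side $w$, with a uniformly random shift. Each part has at most $\log N$ sensors. Call a transmission \emph{external} if its sender has a neighbor in another part. For each sender, this has probability at most $2d/w$.

Regard the parts as groups. Writing the external transmissions and the decision on a board simulates the network protocol, because each group can reproduce its other transmissions by itself. The fixed order and the prefix-free codes determine who writes next.

If the network protocol has cost $b$, Markov's inequality shows that the external transmissions exceed $4db/(\eta w)$ bits with null probability at most $\eta/2+o(1)$. In that event we abort and decide $\mc H_1$. For $b\le cKN(\log N)^{1/d}$ with $c$ small, the resulting group protocol satisfies \eqref{eq:budget} with $g=\lfloor\log N\rfloor$ and with the constant $\delta$ that corresponds to $\eta/2$. Theorem~\ref{thm:group} completes the proof.
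\end{IEEEproof}

Table~\ref{tab} compares the strategies in the plane. Every iteration of the DPM or the DLA makes each sensor transmit at least one $N$-vector, and their usual guarantees from a random start require at least of order $\log N$ iterations. A fusion center sends each sample over about $\sqrt K$ hops. The optimum lies between these two architectures.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
\textbf{Strategy} & \textbf{Transmitted bits}\\
\hline
Quantized samples to a fusion center & $\Theta(K^{3/2}N)$\\
DPM or DLA with $M$ iterations & $\Omega(KNM)$\\
Algorithm~\ref{alg} & $O(KN\sqrt{\log N})$\\
Any reliable blind network protocol & $\Omega(KN\sqrt{\log N})$\\
\hline
\end{tabular}
\caption{Communication on a planar grid, under the assumptions of Theorem~\ref{thm:grid}.}
\label{tab}
\end{table}

The lower bound also applies to computing the eigenvalue itself. Suppose that a network protocol returns $\lambda_{\max}(R)$ with relative error at most $\sqrt{N/K}$, with probability $1-o(1)$, under both hypotheses with $\theta=5$ and uniformly in $\sigma$. The total received energy can be computed with $o(KN)$ further bits. By Proposition~\ref{prop:bbp}, the ratio of the two numbers gives a reliable blind detector. So, under the assumptions of Theorem~\ref{thm:grid}, the protocol costs $\Omega(KN(\log N)^{1/d})$ bits.

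\section{Conclusion}
\label{sec:con}

We have found the order of the communication cost of eigenvalue-based detection in two models with many sensors and few samples. With a broadcast channel, pooling gives no saving in order until the pools hold about $\log N$ sensors. Beyond that size, and up to $N$ sensors per pool, the power method is optimal among all protocols. On a grid of dimension $d\ge2$, these two facts combine into the cost $\Theta(KN(\log N)^{1/d})$.

The results concern one Gaussian source at a fixed multiple of the detection threshold, and the constants are not tracked as $\theta\downarrow1$. The grid lower bound assumes a data-independent order of transmissions. The condition $K\gg gN^5$ serves to make the likelihood of each group nearly linear, and we have not optimized its exponent. We do not know whether the same laws hold when $K$ is proportional to $N$.

\end{document}
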